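# White-Box Denoisers via Unrolled Compression: From the Best Efficient Code to Nearly the Best Efficient Gaussian Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** White-box transformers rest on the premise that descending a computable coding rate denoises the data. Yu et al. (2023) support this premise for one coding rate, a Gaussian mixture model, and small noise. We prove a version for every signal $X\in\mathbb R^d$ with $|X|^2\le Sd$ observed in Gaussian noise, and for every coding rate, meaning any length function that satisfies Kraft's inequality.

One fixed procedure, noisy gradient descent on a smoothed copy of the coding rate, turns polynomially many evaluations of it into a denoiser. Suppose that a competitor facing slightly more noise beats this denoiser by a constant per coordinate. Then the competitor can be converted in polynomial time into a coding rate that is $\Omega(d)$ nats shorter on noisy data. Hence a code that is nearly best among efficient codes yields a denoiser that is nearly best among efficient denoisers, however far both are from the information-theoretic limits.

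We also prove that depth is necessary in the black-box model. One gradient step suffices only up to redundancy $\sqrt d$, ignoring logarithms. At redundancy $\delta d$, any method making polynomially many queries needs $\Omega((d/\log d)^{1/3})$ sequential rounds. Finally, a black-box example shows that compression and denoising cannot exchange roles.

## 1 Introduction

### 1.1 The Problem of Denoising by Compression

Yu et al. (2023) obtain the CRATE architecture by unrolling gradient steps on a coding rate. Two ideas support their construction. The first is that the measure of compression relevant to learning must be computationally tractable, unlike Kolmogorov complexity. The second is that a compression step is also a denoising step. Their subtitle asks whether compression is all there is.

For the ideal code length $-\log p$, where $p$ is the density of the noisy data, the second idea is Tweedie's formula (Efron, 2011). The difficulty is to combine it with the first. A tractable code need not be close to the ideal one. For example, if pseudorandom generators exist, there are sources on which every efficient code exceeds the entropy by $\Omega(d)$ nats (cf. Yao, 1982). Moreover, the expected length of a code gives little control over its gradient. This leads to the following question.

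> *Does a code that cannot be efficiently shortened yield a denoiser that cannot be efficiently improved?*

### 1.2 Review of Existing Approaches

**Compression against subspace models.** Yu et al. (2023) and Pai et al. (2024) analyze one gradient step on a log-determinant rate for slightly noisy tokens on known orthogonal subspaces. In a similar model, Wang et al. (2025) prove layerwise denoising for thresholded subspace attention. Hu et al. (2024) observe that the attention step used in practice can increase the rate it is meant to decrease. These results concern particular rates and data models.

**Denoising by lossy coding.** Donoho (2002), Weissman and Ordentlich (2005), and Song et al. (2025) study lossy codes that attain the rate-distortion limit of a noisy stationary source. The reconstruction behaves like a posterior sample and has twice the Bayes squared error. Zafari et al. (2025) bound the error of projection onto a codebook for clean signals. These approaches use an encoder or a codebook search that already finds a clean point near the input. We assume only that a code length can be evaluated, and our main theorem does not require it to be near an information-theoretic limit.

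**Codes from denoisers.** Denoisers at all noise levels give a code length through the I-MMSE formula and its mismatched form (Guo et al., 2005; Verdú, 2010; Kingma et al., 2021). Chewi et al. (2025) make this an efficient reduction from density estimation to score estimation. We go in the opposite direction. A recent preprint (arXiv:2612.27425) separates the statistical costs of these two problems under shape constraints. Our guarantee is of a different kind, since it permits a small error per coordinate and a small change in the noise level.

**Ideas used here.** Turning a failed test into a model with smaller loss is familiar from multicalibration (Błasiok et al., 2024). There the tested object is the model's own prediction, whereas here it must first be extracted from a scalar code length. The mean displacement of a Langevin process also appears in Entropy-SGD (Chaudhari et al., 2017). Our proof uses the forward-backward decomposition of Lyons and Zheng (1988), bits-back accounting (Hinton and van Camp, 1993), and the telescoping argument for online gradient descent (Zinkevich, 2003). The depth bound adapts a construction of Nemirovski (1994). Kou and Wang (2026) obtain the same exponent for a different problem, parallel diffusion sampling.

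### 1.3 Goals and Contributions of This Work

We answer the question positively for bounded signals in Gaussian noise, up to an arbitrarily small error per coordinate and an arbitrarily small change in the noise level.

**Outline of the paper:**

- Section 2 constructs a denoiser from an arbitrary coding rate. Theorem 1 bounds its regret against any other denoiser by the regret of the coding rate against one explicit, efficiently computable alternative.
- Section 3 gives two limits for black-box methods. Theorem 5 determines, up to logarithms, when one gradient step is enough, and proves a polynomial lower bound on depth. Proposition 6 shows that a much shorter code can be useless for improving a denoiser.
- Appendices A and B contain the proofs.

## 2 White-Box Denoising via Unrolled Compression

**Notation.** We write $|\cdot|$ for the Euclidean norm. A matrix of tokens is treated as one vector in $\mathbb R^d$. The letter $W$ denotes a fresh standard Gaussian vector, and $P_sf(y)=\mathbb E f(y+\sqrt s\,W)$. Logarithms are natural, $h$ is differential entropy, and $C$ denotes an absolute constant. All functions are assumed measurable.

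### 2.1 Coding Rates and Denoisers

Fix $S\ge1$ and $\varepsilon\in(0,\tfrac12]$. The signal $X$ is any random vector with $|X|^2\le Sd$ almost surely. Put

$$Y_r=X+\sqrt r\,W,\qquad \mathrm{MSE}_r(F)=\mathbb E|F(Y_r)-X|^2,\qquad \mathrm{mmse}(r)=\inf_F\mathrm{MSE}_r(F).$$

We aim to denoise $Y_1$; other noise levels follow by scaling. Competing denoisers $F$ take values in the ball of radius $\sqrt{Sd}$, since projecting onto this ball never increases the error.

A *coding rate* is a function $L:\mathbb R^d\to(-\infty,\infty]$ that satisfies Kraft's inequality,

$$\int e^{-L(y)}\,dy\le1.$$

Examples include negative log-likelihoods and their variational upper bounds. The negative of the $\ell^1$ sparse rate reduction of Yu et al. is another example, once a normalizing constant is added.

We assess a coding rate on data whose noise level varies slightly:

$$\widetilde Y=Y_\rho,\qquad \rho\sim\mathrm{Unif}[1,1+\varepsilon),\qquad \mathcal R(L)=\mathbb E L(\widetilde Y).$$

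Gibbs' inequality gives $\mathcal R(L)\ge h(\widetilde Y)\ge0$. The excess of an expected length over the entropy is its *redundancy*.

A function is *efficient* if its value at $y$ can be approximated within $\eta$, with probability at least $1-\eta$, in time polynomial in $d,S,1/\varepsilon,1/\eta$ and $|y|$. We use real arithmetic with uniform and Gaussian random numbers. A function is efficient *given* $L$ if the algorithm may also evaluate $L$.

### 2.2 Constructing the Denoiser

Set $\omega=S+4$ and $M=1+\frac12\log(2\pi\omega)$. The remaining parameters also do not depend on $d$:

$$\beta=\frac{\varepsilon^2}{720M},\quad m=\Big\lceil\frac1{\varepsilon\beta^2}\Big\rceil,\quad \theta=\frac\varepsilon m,\quad T=\beta\theta,\quad \tau=20\beta T,\quad K=\frac{8(1+\varepsilon)}T.\tag{1}$$

In particular $K\le CM^3\varepsilon^{-8}$.

**Clipping the rate reduction.** Let $L_\circ(y)=|y|^2/(2\omega)+\frac d2\log(2\pi\omega)$ be a Gaussian code. We clip the amount that $L$ saves over it:

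$$G=\min\{(L_\circ-L)_+,\,Md\},\qquad L^c=L_\circ+\log2-G.\tag{2}$$

**Smoothing.** Define

$$L_0=P_\tau L^c,\qquad \bar L=\int_0^\infty e^{-v}P_{\tau v}L_0\,dv.\tag{3}$$

The function $L^c$ is a coding rate (Lemma 10). By Jensen's inequality and translation invariance, so are $L_0$ and $\bar L$. The difference $\bar L-L_\circ$ is smooth and bounded, as are all its derivatives. Since $\partial_sP_s=\frac12\Delta P_s$, integration by parts in (3) gives

$$\tfrac\tau2\,\Delta\bar L=\bar L-L_0.\tag{4}$$

**Unrolling.** Let $B$ be a standard Brownian motion, and run noisy gradient descent:

$$dZ_u=-\nabla\bar L(Z_u)\,du+\sqrt2\,dB_u,\qquad 0\le u\le T.\tag{5}$$

The denoiser extrapolates the mean displacement from a slightly perturbed input:

$$\mathcal D_L(y)=y+\frac1T\,\mathbb E[Z_T-Z_0],\qquad Z_0=y+\sqrt s\,W,\quad s\sim\mathrm{Unif}[0,\varepsilon).\tag{6}$$

After discretization, this is an average of residual networks with layers $z\mapsto z-\alpha\nabla\bar L(z)+\sqrt{2\alpha}\,W$. The data enter the construction only through $L$.

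### 2.3 Compression Regret Controls Denoising Regret

**Theorem 1.** *For every coding rate $L$ and every denoiser $F$, there is a coding rate $L^F$ such that every signal with $|X|^2\le Sd$ satisfies*

$$\mathrm{MSE}_1(\mathcal D_L)\le\mathrm{MSE}_{1+2\varepsilon}(F)+4\varepsilon d+K\big[\mathcal R(L)-\mathcal R(L^F)+2\log d+M+5\big].\tag{7}$$

*The denoiser $\mathcal D_L$ is efficient given $L$. The coding rate $L^F$ is efficient given $L$ and $F$. Neither depends on the law of $X$.*

The theorem assumes nothing about the smoothness or quality of $L$, and it does not require (5) to mix. It applies to point masses, so it also holds for each individual signal.

**Corollary 2.** *Fix $S$ and $\varepsilon$, and put $\delta=\varepsilon/(2K)$. Consider signals with $|X|^2\le Sd$ and efficient coding rates $L$, both indexed by $d$. Suppose that every efficient sequence of coding rates $L'$ satisfies $\mathcal R(L')\ge\mathcal R(L)-\delta d$ for all large $d$. Then $\mathcal D_L$ is efficient, and every efficient sequence of denoisers $F$ satisfies*

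$$\mathrm{MSE}_1(\mathcal D_L)\le\mathrm{MSE}_{1+2\varepsilon}(F)+5\varepsilon d\qquad\text{for all large }d.$$

*If in fact $\mathcal R(L)\le h(\widetilde Y)+\delta d$, the same bound holds against every $F$, including the Bayes denoiser.*

*Proof.* In both cases $\mathcal R(L)-\mathcal R(L^F)\le\delta d$ for large $d$. Apply (7). ∎

**Remark 3 (The needed optimality is always attainable).** To compete with a class $\mathcal F$, it is enough that $\mathcal R(L^F)\ge\mathcal R(L)-\delta d$ for all $F\in\mathcal F$. Start from $L_\circ$, and replace $L$ by $L^F$ whenever this condition fails. Since $\mathcal R(L_\circ)\le Md$ and $\mathcal R\ge0$, there are at most $M/\delta$ replacements. Thus, for fixed $S$ and $\varepsilon$, every bounded signal has a suitable coding rate that is efficient given a constant number of members of $\mathcal F$.

**Remark 4 (Scope).** As in Yu et al., a coding rate is a length that can be evaluated. We do not construct a bit-level encoder for $L^F$. We also do not claim that the log-determinant rate of CRATE is nearly optimal on real data.

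**Why the theorem holds.** We show that each way in which the descent can fail produces a shorter code. First, the gradient may be very large along the path. Identity (4) converts this into a saving in code length. Second, the gradient may be a biased estimate of the noise, with a bias that $F$ can detect.

The second case is harder because the iterates are not distributed like data, so $F$ may be useless on them. We therefore couple the descent to a process that has exactly the law of noisy data, and we pay for their difference as side information. This price is a small multiple of the gradient energy, so the first saving covers it.

## 3 Limits of Black-Box Methods

### 3.1 When One Step Suffices and Why Depth Is Needed

A black-box algorithm receives $Y_1$ and learns about the signal otherwise only by querying $L$. It has *$k$ rounds* if it submits its queries in $k$ successive batches. A query returns the value of $L$. Away from the origin, it may also return any derivatives that exist.

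**Theorem 5.**

*(a) Suppose that $|X|^2\le Sd$ and that the coding rate $L$ satisfies $\mathbb EL(Y_{1+\varepsilon})\le h(Y_{1+\varepsilon})+\mathcal E$. Let $\mathcal D^1(y)$ be the projection of $y-(1+\varepsilon)\nabla P_\varepsilon L^c(y)$ onto the ball of radius $\sqrt{Sd}$. Then*

$$\mathrm{MSE}_1(\mathcal D^1)\le\mathrm{mmse}(1+\varepsilon)+C(\mathcal E+1)\sqrt{Sd\log(2Sd)/\varepsilon}.$$

*(b) For every randomized black-box algorithm with $k$ rounds and at most $Q$ queries, there are a deterministic signal $X=x\in\{\pm1\}^d$ and a coding rate $L$ such that*

$$\mathbb EL(Y_r)\le h(Y_r)+Ck^{3/2}\sqrt{d\log(2kQ)}\qquad\text{for all }r\in[1,2],$$

*but the algorithm has mean squared error at least $d/7$. The Bayes error for this signal is zero.*

The map $\mathcal D^1$ can be approximated with one round of polynomially many queries. For fixed $S$ and $\varepsilon$, one step therefore works at redundancy $o(\sqrt{d/\log d})$, while any such one-round method can fail at redundancy $O(\sqrt{d\log d})$. At redundancy $\delta d$, with $\delta$ fixed and $Q$ polynomial, an error below $d/7$ requires $\Omega((d/\log d)^{1/3})$ rounds. For small $\delta$, Theorem 1 shows that polynomially many rounds suffice.

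### 3.2 Compression and Denoising Cannot Exchange Roles

Theorem 1 turns a better denoiser into a better code. The next example exhibits a much better code that gives essentially no help with denoising at any noise level.

**Proposition 6.** *For $S=64$ and all large $d$, there are a finitely supported signal $X$ and coding rates $L_x$, indexed by its values, with the following properties.*

*(a) Every coding rate $L$ that does not depend on the value of $X$ satisfies $\mathbb EL_X(\widetilde Y)\le\mathcal R(L)-d/2$.*

*(b) Let $0<r'<r$. Every algorithm that knows the law of $X$, receives $Y_r$, and makes at most $Q$ value queries to $L_X$ has mean squared error at least*

$$\mathrm{mmse}(r')-\frac{2\log(Q+1)}{1/r'-1/r}.$$

Thus $L_X$ beats by $d/2$ nats every code built from the Bayes denoisers of this prior. Yet polynomially many queries to $L_X$ improve those denoisers by only $O(\log d)$, up to a fixed small change in the noise level.

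## 4 Conclusions and Open Directions

For bounded signals in Gaussian noise, unrolled descent converts a nearly best efficient coding rate into a nearly best efficient denoiser. The procedure is the same for every data distribution. In the black-box model it needs polynomial depth, and the roles of the two tasks cannot be reversed.

Several questions remain. Our constants are far from practical, and the optimal depth is known only to lie between roughly $d^{1/3}$ and a larger polynomial. We do not know whether the noise in (5) can be removed. It would also be useful to identify a transformer class that is closed under $L\mapsto L^F$ with modest overhead.

# Appendix

## A Technical Details for Section 2

Call a function $\Gamma$ a *saving* if $\bar L-\Gamma$ is a coding rate. Equivalently, $\int e^\Gamma d\pi\le1$, where $\pi(dy)=e^{-\bar L(y)}dy$. Averages of savings are savings, and so is any function bounded above by a saving.

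Write $\mathbb E_y$ for expectation when (5) starts at $y$. By Jensen's inequality,

$$\int\mathbb E_y e^H\,\pi(dy)\le1\quad\Longrightarrow\quad y\mapsto\mathbb E_yH\text{ is a saving}.\tag{8}$$

A *run* from $y$ solves (5) with $Z_0=y$ and returns

$$g=\frac1T\int_0^T\nabla\bar L(Z_u)\,du,\qquad J=\frac1T\int_0^T|\nabla\bar L(Z_u)|^2du,\qquad y^+=y+\sqrt2B_T+\sqrt{\theta-2T}\,W.$$

Note that $|g|^2\le J$, that $\mathbb E_yg=-\mathbb E_y[Z_T-Z_0]/T$, and that $y^+\sim N(y,\theta I)$. Put $\kappa=1/(5\beta)$. Since $\beta\le1/20$, we have $\tau\le T$ and $4(1+\kappa)T\le\theta$.

For random vectors we write $\langle V,V'\rangle=\mathbb E[V\cdot V']$ and $\|V\|^2=\mathbb E|V|^2$.

### A.1 Proof of Theorem 1

**A chain of runs.** Fix $\zeta\in[0,\theta)$, and write $Y_1=X+\xi$. Put $y_1=Y_1+\sqrt\zeta\,W$. For $j=1,\dots,m$, make a run from $y_j$ with fresh randomness, and call its output $(g_j,J_j,y_{j+1})$. Then $(X,y_j)$ has the law of $(X,Y_{r_j})$, where $r_j=1+\zeta+(j-1)\theta$.

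The point $y_*=y_{m+1}+\sqrt{\varepsilon-\zeta}\,W$ has noise level $1+2\varepsilon$. The competitor's estimate of $\xi$ is

$$f=\frac{y_*-F(y_*)}{1+2\varepsilon}.$$

The Gaussian vector $\xi-(y_*-X)/(1+2\varepsilon)$ is independent of $(X,y_*)$ and has variance $2\varepsilon/(1+2\varepsilon)$ in each coordinate. Hence

$$(1+2\varepsilon)\|\xi-f\|^2=\frac{\mathrm{MSE}_{1+2\varepsilon}(F)}{1+2\varepsilon}+2\varepsilon d.\tag{9}$$

Define a backward moving average and its difference from $f$ by

$$a_{m+1}=0,\qquad a_j=(1-\beta)a_{j+1}+\beta g_j,\qquad D_j=a_j-f.$$

The vector $D_{j+1}$ is generated from $y_{j+1}$ using only fresh randomness. Its conditional mean has at most linear growth, because $\nabla\bar L$ is Lipschitz and $F$ is bounded.

**The shorter code.** Let $n_j=(y_{j+1}-y_j)/\theta$. Apply Lemma 9 with $\psi(y_{j+1})=-\frac12\mathbb E[D_{j+1}\mid y_{j+1}]$. Conditional Jensen then shows that

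$$\tfrac T4\,\mathbb E\big[2(g_j-n_j)\cdot D_{j+1}-|D_{j+1}|^2-5\beta J_j\,\big|\,y_j=y\big]$$

is a saving. By Lemma 8, so is $\frac T4\mathbb E[10\beta J_j\mid y_j=y]$. Their average is the saving

$$\Gamma_{r_j}(y)=\tfrac T8\,\mathbb E\big[2(g_j-n_j)\cdot D_{j+1}-|D_{j+1}|^2+5\beta J_j\,\big|\,y_j=y\big].\tag{10}$$

Each $r\in[1,1+\varepsilon)$ corresponds to exactly one pair $(\zeta,j)$. Thus (10) defines a jointly measurable family $\Gamma_r$ that does not depend on the law of $X$. Let $L^F$ be the result of merging the coding rates $\bar L-\Gamma_r$ by Lemma 11. Then

$$\mathbb E\Gamma_\rho(Y_\rho)\le\mathcal R(\bar L)-\mathcal R(L^F)+2\log d+M+3.\tag{11}$$

Given $(X,y_{j+1})$, both $\xi$ and $n_j$ have conditional mean $(y_{j+1}-X)/r_{j+1}$, and $D_{j+1}$ is conditionally independent of them. We may therefore replace $n_j$ by $\xi$ when taking the full expectation of (10):

$$\mathbb E\Gamma_{r_j}(Y_{r_j})=\tfrac T8(b_j+5\beta\,\mathbb EJ_j),\qquad b_j=2\langle g_j-\xi,D_{j+1}\rangle-\|D_{j+1}\|^2.\tag{12}$$

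**Telescoping.** Expand the square of $D_j=D_{j+1}+\beta(g_j-a_{j+1})$, and use

$$2\langle\xi-a_{j+1},D_{j+1}\rangle=\|\xi-f\|^2-\|\xi-a_{j+1}\|^2-\|D_{j+1}\|^2.$$

This gives the identity

$$\|\xi-a_{j+1}\|^2=\|\xi-f\|^2+b_j+\frac{\|D_{j+1}\|^2-\|D_j\|^2}\beta+\beta\|g_j-a_{j+1}\|^2.\tag{13}$$

Let $\bar a,\bar g,\bar b,\bar J$ be the averages of $a_{j+1},g_j,b_j,\mathbb EJ_j$ over $1\le j\le m$. Summing the convexity bound $\|a_j\|^2\le(1-\beta)\|a_{j+1}\|^2+\beta\|g_j\|^2$ gives

$$\|a_1\|^2+\beta\sum_j\|a_{j+1}\|^2\le\beta m\bar J.\tag{14}$$

In particular, $\sum_j\|g_j-a_{j+1}\|^2\le4m\bar J$. Now average (13) over $j$. Using $D_{m+1}=-f$ and $1/(\beta m)\le\varepsilon\beta$, we get

$$\|\xi-\bar a\|^2\le\|\xi-f\|^2+\varepsilon\beta\|f\|^2+\bar b+4\beta\bar J.$$

The recursion also gives $\bar g-\bar a=a_1/(\beta m)$. By (14), $\|\bar g-\bar a\|^2\le\varepsilon\beta\bar J$. Since $\|V+V'\|^2\le(1+\varepsilon)(\|V\|^2+\varepsilon^{-1}\|V'\|^2)$, it follows that

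$$\|\xi-\bar g\|^2\le(1+\varepsilon)\big(\|\xi-f\|^2+\varepsilon\beta\|f\|^2\big)+(1+\varepsilon)(\bar b+5\beta\bar J).$$

We have $\|f\|^2\le2d+2\|\xi-f\|^2$, so the first term is at most $(1+2\varepsilon)\|\xi-f\|^2+\varepsilon d$. By (9) and (12),

$$\|\xi-\bar g\|^2\le\mathrm{MSE}_{1+2\varepsilon}(F)+3\varepsilon d+\frac Km\sum_j\mathbb E\Gamma_{r_j}(Y_{r_j}).$$

**Conclusion.** Now take $\zeta$ uniform on $[0,\theta)$. For uniform $j$, the level $r_j$ has the law of $\rho$. By (6),

$$\mathcal D_L(Y_1)-X=\mathbb E[\xi-\bar g\mid X,Y_1].$$

Jensen's inequality therefore gives

$$\mathrm{MSE}_1(\mathcal D_L)\le\mathrm{MSE}_{1+2\varepsilon}(F)+3\varepsilon d+K\,\mathbb E\Gamma_\rho(Y_\rho).\tag{15}$$

It remains to bound the cost of smoothing. Let $\sigma=\tau(1+E)$, where $E$ is an independent standard exponential variable. By (3), $\mathcal R(\bar L)=\mathbb EL^c(Y_{\rho+\sigma})$. Adding $\sigma$ to the noise level increases the mean of $L_\circ$ by $\tau d/\omega$. The laws of $\rho$ and $\rho+\sigma$ are within $2\tau/\varepsilon$ in total variation, and $0\le G\le Md$. Together with Lemma 10, this gives

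$$\mathcal R(\bar L)\le\mathcal R(L)+2+3\tau Md/\varepsilon.$$

Finally, $K\tau\le240\beta$, so $3K\tau Md/\varepsilon\le\varepsilon d$. Substituting into (11) and (15) proves (7). The efficiency claims are Lemma 12. ∎

### A.2 Key Auxiliary Lemmas

**Lemma 7.** *Let $\psi_u(z)$ be a vector field that is smooth in $z$, with $\psi$ and $\operatorname{div}\psi$ jointly continuous on $[0,T]\times\mathbb R^d$. Then*

$$\int\mathbb E_y\exp\Big(\int_0^T\big(\operatorname{div}\psi_u-\psi_u\cdot\nabla\bar L-|\psi_u|^2\big)(Z_u)\,du\Big)\,\pi(dy)\le1.$$

*Proof.* The measure $\pi$ has mass at most one. It therefore suffices to bound the expectation by one when $Z_0$ has the normalized law $\pi$. The diffusion is then stationary and reversible, so $\widehat Z_u=Z_{T-u}$ has the same law as $Z$.

First suppose that $\psi$ is piecewise constant in $u$. Define

$$N=\int_0^T\psi_u(Z_u)\cdot\big(dZ_u+\nabla\bar L(Z_u)\,du\big),\qquad A=\int_0^T|\psi_u(Z_u)|^2du.$$

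Define $\widehat N$ in the same way from $\widehat Z$ and $\psi_{T-u}$. In its own filtration, each of $N$ and $\widehat N$ is the terminal value of a continuous local martingale with quadratic variation $2A$. Hence $\mathbb Ee^{-N-A}\le1$ and $\mathbb Ee^{-\widehat N-A}\le1$.

Take a partition that refines the pieces of $\psi$. On a subinterval $[u,u']$, the forward and backward Itô sums add up to $-(\psi(Z_{u'})-\psi(Z_u))\cdot(Z_{u'}-Z_u)$. As the mesh vanishes, the total converges in probability to $-2\int_0^T\operatorname{div}\psi_u(Z_u)\,du$. Therefore

$$N+\widehat N=-2\int_0^T(\operatorname{div}\psi_u-\psi_u\cdot\nabla\bar L)(Z_u)\,du.$$

The exponent in the lemma equals $\frac12(-N-A)+\frac12(-\widehat N-A)$, and Cauchy–Schwarz gives the bound.

For general $\psi$, freeze its time argument on finer and finer partitions. The exponents converge along every continuous path, so Fatou's lemma applies. ∎

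**Lemma 8 (Large gradients shorten the code).** *The function $\frac\tau8\mathbb E_yJ$ is a saving.*

*Proof.* Put $\Lambda(y)=\frac1{2T}\int_0^T\mathbb E_y\Delta\bar L(Z_u)\,du$. Lemma 7 with $\psi=-\frac12\nabla\bar L$, together with (8), shows that $\frac T4\mathbb E_yJ-T\Lambda$ is a saving.

By invariance of $\pi$, for every $u$,

$$\int\mathbb E_ye^{(\bar L-L_0)(Z_u)}\,\pi(dy)=\int e^{-L_0(y)}dy\le1.$$

Apply (8), average over $u$, and use (4). This shows that $\tau\Lambda$ is a saving.

Combine the two savings with weights $\tau/(\tau+T)$ and $T/(\tau+T)$. The terms in $\Lambda$ cancel and leave $\frac{\tau T}{4(\tau+T)}\mathbb E_yJ$. This is at least $\frac\tau8\mathbb E_yJ$, because $\tau\le T$. ∎

**Lemma 9 (Detectable bias shortens the code).** *For every $\psi:\mathbb R^d\to\mathbb R^d$ of at most linear growth, the following function is a saving:*

$$T\,\mathbb E_y\Big[\Big(\frac{y^+-y}\theta-g\Big)\cdot\psi(y^+)-|\psi(y^+)|^2-\frac J{4\kappa}\Big].$$

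*Proof.* Let $B'$ be an independent Brownian motion, and put

$$U_u=y+\sqrt2B_u+\sqrt{2\kappa}\,B'_u,\qquad V_u=U_u-Z_u=\int_0^u\nabla\bar L(Z_s)\,ds+\sqrt{2\kappa}\,B'_u.$$

Without changing the joint law of $(Z,y^+)$, we may realize $y^+$ as $U_T+\sqrt{\theta-2(1+\kappa)T}\,W$.

Let $\psi_u=P_{\theta-2(1+\kappa)u}\psi$. The smoothing variance is at least $\theta/2$. Hence $\psi_u$ is jointly smooth, and it and its spatial derivatives have at most linear growth. Moreover, $\psi_u(U_u)$ is the conditional mean of $\psi(y^+)$ given $B$ and $B'$ up to time $u$.

For a deterministic continuous path $v$, define

$$H(Z,v)=\int_0^T\Big[\operatorname{div}\psi_u(Z_u+v_u)-\psi_u(Z_u+v_u)\cdot\nabla\bar L(Z_u)-|\psi_u(Z_u+v_u)|^2\Big]du.$$

Lemma 7 gives $\int\mathbb E_ye^{H(Z,v)}\pi(dy)\le1$ for every $v$.

Let $\nu$ be the law of $\sqrt{2\kappa}\,B'$. Given $Z$, the path $V$ is a deterministic shift of $\sqrt{2\kappa}\,B'$. By the Cameron–Martin formula, its conditional law has relative entropy $TJ/(4\kappa)$ with respect to $\nu$. The Gibbs variational inequality gives

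$$\exp\Big(\mathbb E_y[H(Z,V)\mid Z]-\frac{TJ}{4\kappa}\Big)\le\int e^{H(Z,v)}\,\nu(dv).$$

Integrate over $Z$ and $y$, and apply (8). It follows that $\mathbb E_y[H(Z,V)-TJ/(4\kappa)]$ is a saving.

Now $Z_u+V_u=U_u$, and the three terms of $H(Z,V)$ satisfy

$$\mathbb E_y\operatorname{div}\psi_u(U_u)=\operatorname{div}P_\theta\psi(y)=\mathbb E_y\Big[\frac{y^+-y}\theta\cdot\psi(y^+)\Big],$$

$$\mathbb E_y[\psi_u(U_u)\cdot\nabla\bar L(Z_u)]=\mathbb E_y[\psi(y^+)\cdot\nabla\bar L(Z_u)],\qquad \mathbb E_y|\psi_u(U_u)|^2\le\mathbb E_y|\psi(y^+)|^2.$$

The first line is Gaussian integration by parts. The second uses the conditional mean property. Integrating over $u$ shows that the function in the lemma is bounded above by the saving just found. ∎

### A.3 Clipping, Merging and Computation

**Lemma 10.** *For every coding rate $L$, the function $L^c$ is a coding rate, and $\mathbb EL^c(Y_r)\le\mathbb EL(Y_r)+2$ for $r\in[1,2]$.*

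*Proof.* Kraft's inequality follows from $e^{-L^c}\le\frac12(e^{-L}+e^{-L_\circ})$. Also,

$$L^c\le L+\log2+(L_\circ-Md)_++(-L)_+.$$

The density of $Y_r$ is at most one, and $t_+\le e^{t-1}$. Hence $\mathbb E(-L(Y_r))_+\le1/e$.

Next, $|Y_r|^2\le2Sd+4|W|^2$, so

$$\mathbb E(L_\circ(Y_r)-Md)_+\le\frac2\omega\,\mathbb E(|W|^2-2d)_+\le\frac2\omega\cdot\frac{\operatorname{Var}|W|^2}{4d}=\frac1\omega.$$

Finally, $\log2+1/e+1/\omega<2$. ∎

**Lemma 11.** *Let $(L_r)_{r\in[1,1+\varepsilon)}$ be a jointly measurable family of coding rates. Put $r(i,v)=1+(i+v)\varepsilon/d^2$ and*

$$L^\sharp(y)=2\log d+\int_0^1\min_{0\le i<d^2}L^c_{r(i,v)}(y)\,dv.$$

*Then $L^\sharp$ is a coding rate, and $\mathcal R(L^\sharp)\le\mathbb EL_\rho(Y_\rho)+2\log d+M+3$.*

*Proof.* The minimum of $d^2$ coding rates, increased by $2\log d$, is a coding rate. So is an average of coding rates.

Let $i$ index the cell of length $\varepsilon/d^2$ that contains $\rho$. Put $\rho'=r(i,v)$, with $v$ uniform and independent. Then $\rho'$ has the law of $\rho$, and

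$$\mathcal R(L^\sharp)\le2\log d+\mathbb EL^c_{\rho'}(Y_\rho).$$

For $1\le r'\le r\le r'+d^{-2}$, the relative entropy of $N(0,rI)$ from $N(0,r'I)$ is at most $\frac d4(r/r'-1)^2$. By Pinsker's inequality, $Y_r$ and $Y_{r'}$ are within $1/d$ in total variation. Replacing $Y_\rho$ by $Y_{\rho'}$ thus changes the mean of the clipped term in (2) by at most $M$. It changes the mean of $L_\circ$ by at most $1$. Lemma 10 finishes the proof. ∎

**Lemma 12.** *The map $\mathcal D_L$ is efficient given $L$, and $L^F$ is efficient given $L$ and $F$. Approximate evaluations of $L$ and $F$, in the sense of Section 2.1, suffice.*

*Proof.* Write "poly" for a polynomial in $d,S,1/\varepsilon$ and the norm of the input. With $\sigma=\tau(1+E)$ as above,

$$\nabla\bar L(z)=z/\omega-\mathbb E\big[G(z+\sqrt\sigma\,W)\,W/\sqrt\sigma\big].$$

The expectation is bounded by $Md/\sqrt\tau$ and is $2Md/\tau$-Lipschitz in $z$. An average of $n$ samples estimates it with mean squared error at most $M^2d^3/(\tau n)$. Project this estimate onto the ball of radius $Md/\sqrt\tau$. Since $G$ is bounded and is $1$-Lipschitz in the value of $L$, evaluations with accuracy and failure probability $1/n$ add only $\mathrm{poly}/n$ to the error.

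Run the Euler scheme for (5) with step $\alpha$ and these gradient estimates. Its continuous interpolation and the exact process both have moments of each fixed order bounded by poly. By Girsanov's theorem, the relative entropy between their path laws is at most one quarter of the expected integrated squared drift error. This is at most $\mathrm{poly}\cdot(\alpha+1/n)$. At polynomial cost, the paths can therefore be coupled to agree except with any prescribed inverse-polynomial probability.

Riemann sums of the estimated gradients then approximate $g$, $J$ and $\sqrt2B_T=Z_T-Z_0+Tg$ to inverse-polynomial accuracy. The point $y^+$ contains fresh Gaussian noise of variance at least $\theta/2$. Its exact and simulated versions can thus also be coupled to agree, except with inverse-polynomial probability. Applying this to at most $m$ consecutive runs makes the input to $F$ agree as well, so no continuity of $F$ is needed.

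The variables averaged in (6) and (10) have fourth moments bounded by poly, in both the exact and the simulated process. By Cauchy–Schwarz, coupling failures contribute only an inverse-polynomial bias. Sample means therefore approximate (6) and (10) efficiently. Finally, the merge in Lemma 11 takes a minimum of $d^2$ clipped values and averages a function of $v$ whose range has length at most $Md$. This is again done by sampling. ∎

## B Technical Details for Section 3

### B.1 Companion to Section 3.1

*Proof of Theorem 5(a).* Put $t=1+\varepsilon$. Let $L^*$ be the negative log-density of $Y_t$, and let $\phi=L^c-L^*$. Lemma 10 gives $\mathbb E\phi(Y_t)\le\mathcal E+2$, and Kraft's inequality gives $\mathbb Ee^{-\phi(Y_t)}\le1$. Hence $\mathbb E|\phi(Y_t)|\le\mathcal E+3$. Since $0\le L^*(y)\le\frac d2\log(4\pi)+|y|^2+Sd$, we also have $\mathbb E\phi(Y_t)^2\le(CSd)^2$.

For a unit vector $e$,

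$$\sqrt\varepsilon\,e\cdot\nabla P_\varepsilon\phi(y)=\mathbb E[\phi(y+\sqrt\varepsilon\,W)\,e\cdot W].$$

Split according to whether $|e\cdot W|\le\lambda$, and use Cauchy–Schwarz on the tail. This gives

$$\sqrt\varepsilon\,|\nabla P_\varepsilon\phi|\le\lambda P_\varepsilon|\phi|+2e^{-\lambda^2/8}(P_\varepsilon\phi^2)^{1/2}.$$

With $\lambda^2=8\log(2Sd)$, we obtain

$$\mathbb E|\nabla P_\varepsilon\phi(Y_1)|\le C(\mathcal E+1)\sqrt{\log(2Sd)/\varepsilon}.$$

Let $\mu(y)=\mathbb E[X\mid Y_t=y]$. By Tweedie's formula, $y-t\nabla P_\varepsilon L^*(y)=P_\varepsilon\mu(y)$. This map takes values in the ball, and Jensen's inequality gives $\mathrm{MSE}_1(P_\varepsilon\mu)\le\mathrm{mmse}(t)$. Projection is nonexpansive, so $|\mathcal D^1-P_\varepsilon\mu|\le t|\nabla P_\varepsilon\phi|$. The squared error is $4\sqrt{Sd}$-Lipschitz on the ball, which proves the claim. ∎

*Proof of Theorem 5(b).* Draw $x$ uniformly from $\{\pm1\}^d$. Draw independent vectors $v_1,\dots,v_k\sim N(0,kI)$, and put $v_{k+1}=0$. Let $\lambda^2=2\log(2000kQ)$ and $c=5\lambda\sqrt k$. For $1\le\ell\le k+1$, define

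$$\varphi_\ell(y)=|y|^2+d+\max_{1\le j\le\ell}\big\{(k+1-j)c|y|-2y\cdot(x+v_j)\big\}.$$

Put $\varphi=\varphi_{k+1}$ and $s_i=1+i/d$, and let

$$L(y)=\log d+\min_{1\le i\le d}\Big\{\frac{\varphi(y)}{2s_i}+\frac d2\log(2\pi s_i)\Big\}.$$

The term $j=k+1$ shows that $\varphi(y)\ge|y-x|^2$. Hence $L$ is a coding rate.

**Redundancy.** Let $\Sigma=\sum_{j\le k}\big((x\cdot v_j)^2+2|v_j|^2\big)$. Its mean is $3k^2d$, so $\Sigma\le3000k^2d$ with probability at least $0.999$. Fix $x$ and $v$ with this property. For $X=x$ and $r\in[1,2]$,

$$\mathbb E\big[\varphi(Y_r)-|Y_r-x|^2\big]\le kc\,\mathbb E|Y_r|+2\,\mathbb E\max_j|Y_r\cdot v_j|\le kc\sqrt{3d}+2\sqrt\Sigma.$$

Choose $s_i\in[r,r+1/d]$, and recall that $h(Y_r)=\frac d2\log(2\pi er)$. Then

$$\mathbb EL(Y_r)-h(Y_r)\le\log d+\tfrac12+\tfrac12kc\sqrt{3d}+\sqrt\Sigma\le Ck^{3/2}\sqrt{d\log(2kQ)}.$$

**Information revealed by the queries.** Consider an ideal execution in which round $\ell$ is answered using $\varphi_\ell$ in place of $\varphi$. The queries in that round depend only on $Y_1$, the algorithm's randomness, and $x+v_1,\dots,x+v_{\ell-1}$. They are therefore independent of $v_\ell,\dots,v_k$.

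By the Gaussian tail bound and a union bound, the following holds with probability at least $0.999$: every query $y$ in every round $\ell$ satisfies $|y\cdot v_j|\le\lambda\sqrt k\,|y|$ for all $j\ge\ell$. On this event, term $\ell$ in the maximum exceeds each later term by at least $\lambda\sqrt k\,|y|$. So $\varphi=\varphi_\ell$ at the query, and also in a neighborhood of it when $y\ne0$. By induction over the rounds, the real and ideal executions agree.

The ideal output is a randomized function of $Y_1,x+v_1,\dots,x+v_k$. These Gaussian observations have total precision $1+k\cdot\frac1k=2$. A sign with posterior error probability $p\le\frac12$ has posterior variance $4p(1-p)\ge2p$. The ideal mean squared error is therefore at least $2d\,\mathbb P(N(0,1)>\sqrt2)>0.157d$.

We may clip outputs to $[-1,1]^d$, so that the loss is at most $4d$. Removing the two exceptional events costs at most $0.008d$. Hence some pair $(x,v)$ with $\Sigma\le3000k^2d$ gives the real algorithm an error of at least $0.149d>d/7$. ∎

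### B.2 Companion to Section 3.2

*Proof of Proposition 6.* Let $\mathcal C$ be a maximal $4\sqrt d$-separated subset of the ball of radius $8\sqrt d$. Comparing volumes gives $|\mathcal C|\ge2^d$. Let $X$ be uniform on $\mathcal C$, and define

$$L_x(y)=\log2+\begin{cases}\frac12|y-x|^2+\frac d2\log(2\pi),&|y-x|<2\sqrt d,\\ L_\circ(y),&\text{otherwise.}\end{cases}$$

Each $L_x$ is a coding rate. The open balls appearing here are disjoint for distinct $x\in\mathcal C$.

**(a)** Since $\rho\le3/2$, the point $\widetilde Y$ lies in the ball around $X$ except with exponentially small probability. Hence

$$\mathbb EL_X(\widetilde Y)\le\tfrac d2\,\mathbb E[\rho+\log(2\pi)]+O(1).$$

For the same reason, Fano's inequality gives $I(X;\widetilde Y\mid\rho)\ge(1-o(1))\,d\log2$. Therefore

$$\mathcal R(L)\ge h(\widetilde Y\mid\rho)\ge\tfrac d2\,\mathbb E\log(2\pi e\rho)+(1-o(1))\,d\log2.$$

Now $\rho-1-\log\rho\le\frac18$ and $\log2-\frac1{16}>\frac12$, which proves (a).

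**(b)** Let $U$ be the algorithm's randomness. Let $A\in\{0,\dots,Q\}$ be the index of its first query inside the ball around $X$, with $A=0$ if there is none. All earlier answers are values of $\log2+L_\circ$, and the location of query $A$ identifies $X$. The output is therefore a function of $(Y_r,U,A)$.

Put $\gamma=1/r'-1/r$ and $V=\sqrt\gamma\,X+W$. Observing $(Y_r,V)$ is equivalent to observing $Y_{r'}$. We use the I-MMSE formula of Guo et al. (2005): for every signal with finite second moment,

$$\frac d{du}I(X;\sqrt u\,X+W)=\tfrac12\,\mathrm{mmse}(1/u).$$

Apply it first to the law of $X$, and then to its conditional laws given $(Y_r,U,A)$. Monotonicity of the Bayes error gives

$$I(X;V\mid Y_r,U)\ge\tfrac\gamma2\,\mathrm{mmse}(r'),\qquad I(X;V\mid Y_r,U,A)\le\tfrac\gamma2\,\mathrm{MSE},$$

where MSE is the algorithm's error. By the chain rule, the first mutual information exceeds the second by at most the entropy of $A$, which is at most $\log(Q+1)$. Rearranging proves (b). ∎
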